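\documentclass[journal,draftclsnofoot,onecolumn,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,float,algorithm,algpseudocode}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\def\mk#1{\expandafter\def\csname b#1\endcsname{\mathbf{#1}}}
\mk A\mk B\mk C\mk D\mk E\mk F\mk G\mk I\mk J\mk K\mk L\mk M\mk N\mk O\mk P\mk Q\mk R\mk S\mk U\mk V\mk W\mk X\mk Y\mk Z
\mk a\mk b\mk e\mk h\mk m\mk u\mk w\mk x\mk z
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
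\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bOm}{\boldsymbol{\Omega}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Optimal High-Dimensional Quadratic Discriminant Analysis\\ under the Diagonal-Plus-Low-Rank Covariance Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quadratic discriminant analysis (QDA) is optimal for Gaussian classes with known statistics, but these statistics cannot be estimated accurately when the sample size is comparable with the dimension. We determine the best misclassification rate that remains attainable when each class covariance is an unknown diagonal matrix plus an unknown matrix of bounded rank. No other condition is imposed: the two diagonals may differ, the factors may be arbitrarily weak, strong or localized, and the decomposition need not be identifiable. The local minimax error over all classifiers equals, up to a uniformly vanishing term, the Bayes error of an explicit reduced Gaussian problem, obtained from a matrix equation of fixed size. A single polynomial-time quadratic classifier attains this error for every model in the class. It combines the two sample covariance matrices in a Kronecker sum instead of treating them separately. One integration-by-parts identity gives both the limit on what can be learned about the factors and the optimality of this construction.
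\end{abstract}

\section{Introduction}

When two Gaussian classes have different covariance matrices, the misclassification rate is minimized by quadratic discriminant analysis (QDA). If the number of training observations $n$ is of the order of their dimension $p$, the plug-in version of this rule performs poorly. The usual remedy is regularization \cite{friedman}, and random matrix theory gives the exact limiting error of several regularized rules \cite{dobriban,elkhalil}. Sifaou, Kammoun and Alouini \cite{sifaou} showed that much can be gained if each covariance is a multiple of the identity plus a few spikes. They keep the leading sample eigenvectors of each class and weight them so as to maximize a Fisher ratio, which stands in for the error. Their analysis requires bounded spikes above the detection threshold of \cite{bbp}, and they propose the diagonal-plus-low-rank model as the next case to study.

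That model is the classical factor model. Unlike the spiked model, it does not depend on the units in which the features are measured. It also raises new difficulties. There are $2p$ noise variances to learn, and their differences carry information about the class. A factor concentrated on a few features may be indistinguishable from noise. Factors of very different strengths may coexist.

Existing results do not give the best attainable error in this setting. For sparse QDA \cite{caizhang,wangwuyao} and for classification under spiked or latent factor models \cite{chentang,bing}, the known results concern consistency, rates and detection boundaries. Estimators of diagonal-plus-low-rank matrices are studied in \cite{wuqinzhu} and, under incoherence conditions, in \cite{heteropca}. Exact constants are available for related estimation problems with known isotropic noise. These include eigenvalue shrinkage \cite{donoho} and the mutual information of low-rank models with known priors \cite{miolane,reeves}. Sharp recovery thresholds for correlated rank-one spikes were obtained recently in \cite{li,du,yang}.

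In this work, we find the exact local minimax error over all classifiers, and we construct one classifier that attains it. The only structural assumption is a bound on the number of factors. Three effects determine the answer. A small set of prominent features can be used as if their parameters were known. The other features are useful through a subspace, whose quality is given by a matrix equation coupling the two classes. Finally, the many small differences between the two diagonals act as one additional Gaussian feature.

The main step is short. Under a Gaussian prior, the gradient of the log-posterior is almost a linear function of the loadings, with an operator that can be computed from the data. Integration by parts then shows that no subspace of dimension $o(p)$ captures the loadings better than the near-kernel of this operator, suitably enlarged. No interpolation argument, message passing or outlier analysis is needed, and the strengths of the factors play no role. The lower bound is a pathwise form of the van Trees inequality \cite{gill}. Operators of a similar form, derived from statistical physics, are used in \cite{du,yang,krzakala} to locate recovery thresholds. We also borrow the stability operator of \cite{aek} and the maximal-volume principle of \cite{goreinov}.

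Section \ref{sec:model} introduces the model. Section \ref{sec:opt} gives the optimal error and the classifier, Section \ref{sec:ex} works out special cases, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

\subsection{Notations}
Vectors and matrices are in boldface. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\preceq$ for the semidefinite order. The orthogonal projector on a subspace $\cV$, or on the columns of a matrix $\bR$, is $\bP_\cV$ or $\bP_\bR$, and $\bP^\perp=\bI-\bP$. A term $o_P(1)$ tends to zero in norm in probability. Constants $C$ never depend on the means or the covariance matrices. Total variation is abbreviated as TV.

\section{Quadratic Discriminant Analysis under the Factor Model}\label{sec:model}

An observation from class $i\in\{0,1\}$ has law $\cN(\bmu_i,\boldsymbol\Sigma_i)$ on $\mathbb R^p$, with
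\begin{equation}
\boldsymbol\Sigma_i=\bD_i+\bL_i\bL_i^T,\qquad \bD_i=\diag(d_{i1},\dots,d_{ip})\succ0,\qquad \bL_i\in\mathbb R^{p\times r}.
\end{equation}
Let $\Theta_p$ be the set of all such parameters $\theta=(\bmu_i,\bD_i,\bL_i)_{i=0,1}$. The training set has $n_i$ independent observations from class $i$, and $n=n_0+n_1$. The test observation belongs to class $i$ with probability $\pi_i$. A classifier $\mathcal C$ is any measurable, possibly randomized, function of the training set and the test observation. Its error probability, averaged over both, is $\epsilon(\mathcal C,\theta)$.

\begin{assumption}\label{ass}
The integer $r\ge1$ and the probabilities $\pi_i\in(0,1)$ are fixed and known. As $p\to\infty$, each ratio $c_i=p/n_i$ has a limit in $(0,\infty)$.
\end{assumption}

Define the pooled variances $\bD$ and the relative variance differences $\bnu\in\mathbb R^p$ by
\[
\bD=\frac{n_0\bD_0+n_1\bD_1}{n},\qquad \diag(\bnu)=\bD^{-1}(\bD_1-\bD_0).
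\]
Then $\bD_i=\bD(\bI+\kappa_i\diag(\bnu))$, with $\kappa_0=-n_1/n$ and $\kappa_1=n_0/n$. Put $k=2r+2$ and
\[
\bF=\bD^{-1/2}\big[c_0^{-1/2}\bmu_0,\ c_0^{-1/2}\bL_0,\ c_1^{-1/2}\bmu_1,\ c_1^{-1/2}\bL_1\big]\in\mathbb R^{p\times k},
\]
with rows $\ff_j^T$. Let $\be_i\in\mathbb R^k$ be the coordinate vector that selects the column of $\bmu_i$, and let $\bPi_i$ be the coordinate projector that selects the columns of $\bL_i$. An observation from class $i$ can be written as
\begin{equation}\label{eq:latent}
\bx=\bD^{1/2}\bF\ba+\bD_i^{1/2}\bz,\qquad \ba\sim\cN(\sqrt{c_i}\,\be_i,\,c_i\bPi_i),\qquad \bz\sim\cN(\mathbf0,\bI_p),
\end{equation}
with $\ba$ and $\bz$ independent.

We measure the prominence of feature $j$ by
\[
\ell_j=\ff_j^T(\bI+\bF^T\bF)^{-1}\ff_j+\nu_j^2 .
\]
With $\eta=(\log p)^{-1/2}$, we call $\cH=\{j:\ell_j>\eta\}$ the \emph{head} and its complement $\cT$ the \emph{tail}. Set
\begin{equation}\label{eq:geom}
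\bG=\sum_{j\in\cT}\ff_j\ff_j^T,\qquad \gamma^2=\sum_{j\in\cT}\nu_j^2,\qquad
\bJ_i=\bPi_i\Big(\bG+\sum_{j\in\cH}\frac{\ff_j\ff_j^T}{1+\kappa_i\nu_j}\Big)\bPi_i .
\end{equation}

At a single $\theta$, the Bayes rule of $\theta$ cannot be beaten, so optimality has to refer to a neighborhood. Let $\cU(\theta)$ be the set of $\theta'\in\Theta_p$ such that:
\begin{itemize}
\item $\bD'=\bD$, and the rows of $\bmu_i',\bD_i',\bL_i'$ indexed by $\cH$ are those of $\theta$;
\item $\ell_j'\le\eta$ for every $j\in\cT$;
\item $(1-\eta)\bG\preceq\bG'\preceq(1+\eta)\bG$ and $|\gamma'-\gamma|\le\eta$, where $\bG'$ and $\gamma'$ are computed on $\cT$.
\end{itemize}
Note that $\theta\in\cU(\theta)$. A classifier designed for $\cU(\theta)$ knows the pooled variances, the whole head, and the lengths and mutual angles of all means and loadings. It lacks only the orientation of their tails and of the tail of $\bnu$. We will match the best such classifier without any of this knowledge.

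\section{Optimal QDA}\label{sec:opt}

\subsection{Optimal misclassification rate}

Call $(\bG,\bJ_0,\bJ_1)$ a \emph{geometry} if $\bG\succeq0$ and $\bJ_i=\bPi_i\bJ_i\bPi_i\succeq\bPi_i\bG\bPi_i$. For a geometry, consider the following equation in the $k\times k$ matrix $\bK$:
\begin{equation}\label{eq:K}
\bK=\bG^{\frac12}\big[\bI+\bG^{\frac12}(\bI-\bE)\bG^{\frac12}\big]^{-1}\bG^{\frac12},\qquad
\bE=\sum_{i=0}^1\bPi_i\big[\bI+c_i(\bJ_i-\bPi_i\bK\bPi_i)\big]^{-1}\bPi_i .
\end{equation}
The following matrices remain bounded however large the geometry is:
\begin{equation}\label{eq:AB}
\bA=\bG(\bI+\bG)^{-1},\qquad \bB_i=c_i\bPi_i(\bI+c_i\bJ_i)^{-1}\bPi_i,\qquad \bGam_i=\bA^{\frac12}\bB_i\bA^{\frac12}.
\end{equation}

\begin{proposition}\label{prop:K}
The iteration of \eqref{eq:K} started from zero increases to a solution $\bK\preceq\bG$. For $c_0,c_1$ in a compact subset of $(0,\infty)$, this solution is bounded uniformly over all geometries, and it is a uniformly continuous function of $(\bA,\bB_0,\bB_1,c_0,c_1)$. For fixed $\bJ_0,\bJ_1$, it is nondecreasing in $\bG$.
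\end{proposition}

From now on, $\bK$ denotes this solution. For $\bN\succeq0$ and $\Delta\ge0$, let $\beta(\bN,\Delta)$ be the Bayes error for deciding the class $i$ in \eqref{eq:latent}, with all parameters known, from
\begin{equation}\label{eq:reduced}
\big(\bx_\cH,\quad \bN^{\frac12}\ba+\bz',\quad i\Delta+z''\big),
\end{equation}
where $(\bz',z'')\sim\cN(\mathbf0,\bI_{k+1})$ is independent noise. This is an ordinary QDA problem in dimension $|\cH|+k+1$. Define
\begin{equation}\label{eq:star}
\epsilon^\star(\theta)=\beta(\bG-\bK,\Delta),\qquad \Delta=\frac{\gamma^2}{\sqrt{2\gamma^2+4(c_0+c_1)}} .
\end{equation}

\begin{theorem}\label{th:main}
Under Assumption \ref{ass}, the following hold, with $o(1)$ terms that are uniform over $\theta\in\Theta_p$.
\begin{itemize}
\item[(i)] Every classifier $\mathcal C$, even one that depends on $\theta$, satisfies
\[
\sup_{\theta'\in\cU(\theta)}\epsilon(\mathcal C,\theta')\ge\epsilon^\star(\theta)-o(1).
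\]
\item[(ii)] The classifier $\hat{\mathcal C}$ of Algorithm \ref{alg} satisfies
\[
\sup_{\theta'\in\cU(\theta)}\epsilon(\hat{\mathcal C},\theta')\le\epsilon^\star(\theta)+o(1).
\]
It uses only $r$, $\pi_0,\pi_1$ and the data. Its discriminant function is quadratic, and its training takes $p^{O(r)}$ real arithmetic operations and eigendecompositions.
\end{itemize}
\end{theorem}

Thus $\bK$ is the precision on the latent vector $\ba$ that is lost because the means and loadings have to be learned. The loss due to learning the diagonals is the term $4(c_0+c_1)$ in $\Delta$.

\subsection{Optimal subspace}\label{sec:sub}

The central part of the classifier is the following construction. Let $\bX=[\bX_0,\bX_1]\in\mathbb R^{p'\times n}$ contain the standardized tail features of the two classes, divided by $\sqrt p$, and let $\bY_0,\bY_1$ contain their head features. The tuning parameters are an integer $s\le k$, a number $\delta\in(0,1)$, and two $k\times k$ matrices $\hat\bGam_i\succeq0$.

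Let $\bR$ contain the $s$ leading left singular vectors of $\bX$, and put $\bar\bX=\bP_\bR^\perp\bX$. Let $\cS$ be the span of the columns of $\bar\bX_i[\mathbf1,\bY_i^T,\bX_i^T\bR]$ for $i=0,1$. On $\mathbb R^{p'\times k}$, define a self-adjoint operator $\cQ$, and on the real line a function $g$, by
\begin{equation}\label{eq:Q}
\cQ\bV=\bar\bX_0\bar\bX_0^T\bV\hat\bGam_0+\bar\bX_1\bar\bX_1^T\bV\hat\bGam_1,\qquad g(x)=\frac1{\max(1-x,\delta)} .
\end{equation}
The subspace $\cV\subset\mathbb R^{p'}$ is spanned by the columns of the following matrices: $\bR$; the eigenmatrices of $\cQ$ with eigenvalue above $1-\delta$; and $g(\cQ)\bS$, for all $\bS$ with columns in $\cS$.

We analyze $\cV$ in the reference model
\begin{equation}\label{eq:ref}
\bX=\bF_\cT\bU^T+\bZ,\qquad \bF_\cT=\bW\bG^{\frac12},\qquad \bY_i=\bF_\cH\bU_i^T+\bZ_{\cH,i}.
\end{equation}
Here $\bU\in\mathbb R^{n\times k}$ has independent rows $\ba^T/\sqrt p$ as in \eqref{eq:latent}, and $\bU_i$ collects the rows of class $i$. The matrices $\bW$, $\bZ=[\bZ_0,\bZ_1]$ and $\bZ_{\cH,i}$ are independent of $\bU$ and have independent $\cN(0,1/p)$ entries. The matrices $\bG$ and $\bF_\cH$ are deterministic, and the geometry is completed by $\bJ_i=\bPi_i(\bG+\bF_\cH^T\bF_\cH)\bPi_i$. This agrees with \eqref{eq:geom} when the head of class $i$ is standardized by $\bD_i$.

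\begin{proposition}\label{prop:sub}
Consider a sequence of models \eqref{eq:ref} in which $p-p'$ and the number of rows of $\bF_\cH$ are $o(p)$. Suppose that $s$ eigenvalues of $\bG$ tend to infinity and that the others are bounded.
\begin{itemize}
\item[(a)] Every projector $\bP$ of rank $o(p)$ computed from the data, possibly with independent randomization, satisfies
$\bF_\cT^T\bP^\perp\bF_\cT\succeq\bK-o_P(1)$.
\item[(b)] If $\delta$ is fixed and $\hat\bGam_i-\bGam_i\to0$, then
$\bF_\cT^T\bP_\cV^\perp\bF_\cT\preceq\bK+o_P(1)$,
and $\dim\cV\le C\delta p$ with probability tending to one.
\item[(c)] Part (b) remains true if $\bW$ is a deterministic matrix with orthonormal columns and $\bZ_i$ is replaced by $\bLam_i^{1/2}\bZ_i$, where $\|\bLam_i-\bI\|\to0$.
\end{itemize}
\end{proposition}

\subsection{Proposed classification rule}

The construction above needs the diagonals and the head. These are not identifiable in general, so they cannot be estimated. It is enough to produce a short list that contains them.

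\begin{proposition}\label{prop:list}
From $\lceil\sqrt p\rceil$ observations per class, one can compute in $p^{O(r)}$ operations a list of entries $(\cI,\hat\bD_0,\hat\bD_1,\hat\ell)$ with the following property. For every $\theta\in\Theta_p$ there is a deterministic set $\cI$ of at most $2r$ features such that, with probability $1-o(1)$ uniformly in $\theta$, some entry with this $\cI$ satisfies
\[
|\hat d_{ij}/d_{ij}-1|+|\hat\ell_j-\ell_j|\le C/\log p\qquad\text{for all } j\notin\cI\text{ and } i=0,1 .
\]
\end{proposition}

All remaining unknowns are chosen by validation, as described in Algorithm \ref{alg}.

\begin{algorithm}[H]
\caption{Construction of the classifier $\hat{\mathcal C}$}\label{alg}
\begin{algorithmic}
\State 1. Set aside three subsamples of $\lceil\sqrt p\rceil$ observations per class. Compute the list of Proposition \ref{prop:list} from the first.
\State 2. For each entry, let $\cH^+=\{j\notin\cI:\hat\ell_j\ge\eta/3\}$. If $|\cH^+|>\log p$, form one candidate: plug-in QDA on $\lceil\log p\rceil$ features of $\cH^+$, fitted on the second subsample. Otherwise, form one candidate by Steps 3--6 for each choice of a set $\hat\cH$ with $\cI\subset\hat\cH\subset\cI\cup\cH^+$, an integer $0\le s\le k$, numbers $t,\delta\in\{1/2,1/3,\dots,1/\lceil\log p\rceil\}$, and matrices $\hat\bGam_i$ in a $(1/\log p)$-net of $\{0\preceq\bGam\preceq3c_i\bI\}$.
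\State 3. Let $\tilde\bx$ denote the features outside $\hat\cH$, standardized by $\hat\bD=(n_0\hat\bD_0+n_1\hat\bD_1)/n$. Compute $\bR$ and $\cV$ from a fraction $1-t$ of the remaining observations of each class.
\State 4. Project the other fraction $t$ on $\cV$. Let $\bO$ contain the $\min(k,\dim\cV)$ leading left singular vectors of the result.
\State 5. On the observations of Step 3, let $\hat\nu_j$ be the average of $(\bP_\bR^\perp\tilde\bx)_j^2$ in class 1 minus its average in class 0, clipped to $[-2\sqrt\eta,2\sqrt\eta]$. Put $q(\bx)=\sum_j\hat\nu_j(\bP_\bR^\perp\tilde\bx)_j^2$.
\State 6. On the second subsample, fit in each class a Gaussian law to $(\bx_{\hat\cH},\bO^T\tilde\bx)$. Separately, fit to $q(\bx)$ two Gaussian laws with a common variance. The candidate is the Bayes rule for the two product laws.
\State 7. Return the candidate with the smallest error on the third subsample, the classes being weighted by $\pi_0,\pi_1$.
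\end{algorithmic}
\end{algorithm}

\section{Special Cases}\label{sec:ex}

\subsection{Diagonal covariance matrices}
Suppose that the means and loadings vanish, the head is empty and $\pi_0=\pi_1$. Then $\epsilon^\star=\Phi(-\Delta/2)$, where $\Phi$ is the standard normal distribution function. Variance differences of order $p^{-1/2}$ are therefore useful, although none of them can be reliably detected on its own.

\subsection{One factor per class}
Suppose that the means vanish and that $r=1$. Let the standardized tail loadings of the two classes be parallel, with squared lengths $\lambda_0,\lambda_1$, and let $h_i=\sum_{j\in\cH}(\bL_i)_j^2/d_{ij}$ be the strength of the factor in the head. Then $\bG$ has rank at most one, and \eqref{eq:K} gives $\bG-\bK=a\bG$, where $a$ is the largest root in $[0,1)$ of
\begin{equation}\label{eq:scalar}
\frac a{1-a}=\sum_{i=0}^1\frac{\lambda_i}{c_i}\,\frac{h_i+\lambda_ia}{1+h_i+\lambda_ia}.
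\end{equation}
The number $a$ is the fraction of the tail direction that can be learned.
\begin{itemize}
\item If $\lambda_0=h_1=0$, then $a=(1-c_1/\lambda_1^2)_+/(1+c_1/\lambda_1)$. This is the squared overlap of the leading sample eigenvector, as used in \cite{sifaou}.
\item If $h_0=h_1=0$, then $a>0$ exactly when $\lambda_0^2/c_0+\lambda_1^2/c_1>1$. This can hold while both spikes are below their own thresholds, so that the leading eigenvector of each class is uninformative. The phenomenon is that of \cite{li,du}.
\item If $h_1>0$, then $a>0$ for every $\lambda_1>0$: one prominent feature removes the threshold. For $\lambda_0=0$, $\lambda_1=h_1=1$ and $c_1=4$, the total strength $\lambda_1+h_1$ does not exceed $\sqrt{c_1}$. Yet \eqref{eq:scalar} reads $5a^2+8a=1$, which gives $a\approx0.117$.
\end{itemize}

\section{Conclusion}\label{sec:concl}

We determined the optimal misclassification rate under the diagonal-plus-low-rank model when $n$ and $p$ are proportional, and showed that one polynomial-time quadratic rule attains it throughout the model. Optimality is meant in the local minimax sense, so a rule that exploits further structure in the tail may do better at particular parameters. We did not obtain a convergence rate. The search in Algorithm \ref{alg} is designed for the proof and has not been tested numerically. Replacing it by direct estimation, and allowing the number of factors to grow, are natural next steps.

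\appendices

\section{Proof of Proposition \ref{prop:K}}\label{app:K}

Write $\alpha_i=1/c_i$ and $\mathcal E_i(\bm)=\bGam_i^{1/2}(\bI-\bGam_i^{1/2}\bm\bGam_i^{1/2})^{-1}\bGam_i^{1/2}$. We use the block form of the Mar\v{c}enko--Pastur theorem (see \cite{far}). For fixed $\bGam_i\succeq0$, there is a compactly supported measure $\rho$ on $[0,\infty)$, with positive semidefinite $k\times k$ values and total mass $\bI$, such that
\begin{equation}\label{eq:MP}
\frac1p\tr\Big[(\bI\otimes\bw\bw^T)\,\varphi\Big(\sum_i\bZ_i\bZ_i^T\otimes\bGam_i\Big)\Big]=\bw^T\Big(\int\varphi\,d\rho\Big)\bw+o_P(1)
\end{equation}
for every continuous $\varphi$ and every $\bw\in\mathbb R^k$. The moments of $\rho$ are polynomials in $\bGam_i$ and $\alpha_i$. For large $z$, the transform $\bm(z)=\int(z-x)^{-1}d\rho(x)$ solves
\begin{equation}\label{eq:MDE}
\bm=\Big(z\bI-\sum_i\alpha_i\mathcal E_i(\bm)\Big)^{-1}.
\end{equation}
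By compactness, \eqref{eq:MP} also holds when the $\bGam_i$ are bounded and vary with $p$.

\emph{Identification of $\bK$.} Let $\bm_l(z)$ be the iterates of \eqref{eq:MDE} from $\bm_0=0$. If $\bK=\bA^{1/2}\bm\bA^{1/2}$, then $\sum_i\alpha_i\mathcal E_i(\bm)=\bA^{1/2}\bE\bA^{1/2}$. Hence the iterates of \eqref{eq:K} are $\bA^{1/2}\bm_l(1)\bA^{1/2}$.

The matrix $\bar\bm=\bI+\bG$ corresponds to $\bK=\bG$. Since $\bJ_i\succeq\bPi_i\bG\bPi_i$, we have $\bGam_i^{1/2}\bar\bm\bGam_i^{1/2}\prec\bI$ and $\bE\preceq\bI$ at this point. Therefore
\[
\bI-\sum_i\alpha_i\mathcal E_i(\bar\bm)\succeq\bI-\bA=\bar\bm^{-1}.
\]
A complex matrix with Hermitian part $\re\bC\succ0$ satisfies $\re(\bC^{-1})\preceq(\re\bC)^{-1}$ and $\|\bC^{-1}\|\le\|(\re\bC)^{-1}\|$. By induction, the iterates are well defined for $\re z\ge1$, with $\re\bm_l(z)\preceq\bar\bm$ and $\|\bm_l(z)\|\le\|\bar\bm\|$.

For real $z\ge1$, the iterates increase with $l$ and decrease with $z$. In particular, $\bm_l(1)$ increases to some $\bM\preceq\bar\bm$, and $\bK=\bA^{1/2}\bM\bA^{1/2}\preceq\bG$ solves \eqref{eq:K}. By Vitali's theorem, $\bm_l$ converges to an analytic function on $\re z>1$. For large $z$ the iteration is a contraction near zero, so the limit is $\bm(z)$. Stieltjes inversion shows that $\rho$ is supported on $[0,1]$. Exchanging the monotone limits in $l$ and $z$ gives
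\begin{equation}\label{eq:M}
\bM=\int\frac{d\rho(x)}{1-x}.
\end{equation}

\emph{Uniform bound.} Fix $z>1$ and write $\bm=\bm(z)$. Put $\bQ_i=\bm^{1/2}\mathcal E_i(\bm)\bm^{1/2}$ and $\mathcal F(\bC)=\sum_i\alpha_i\bQ_i\bC\bQ_i$. The map $\mathcal F$ is self-adjoint on symmetric matrices and preserves positivity. Differentiating \eqref{eq:MDE} shows that $\bC_0=-\bm^{-1/2}\bm'(z)\bm^{-1/2}\succ0$ satisfies $\bC_0=\bm+\mathcal F(\bC_0)$. Thus $\mathcal F(\bC_0)\prec\bC_0$. The spectral radius of $\mathcal F$ is therefore less than one, and
\begin{equation}\label{eq:stab}
\langle\bC,\mathcal F(\bC)\rangle\le\|\bC\|_F^2\qquad\text{for all symmetric }\bC .
\end{equation}
Taking $\bC=\bI$ gives $\alpha_i\|\bQ_i\|^2\le k$. Equation \eqref{eq:MDE} reads $z\bm=\bI+\sum_i\alpha_i\bQ_i$. Letting $z\downarrow1$, we obtain $\|\bK\|\le\|\bM\|\le1+\sum_i\sqrt{k\alpha_i}$.

\emph{Continuity.} Let $\bC=\bI-\bm^{-1/2}\bm(z+\delta)\bm^{-1/2}$, so that $0\preceq\bC\prec\bI$. Subtract the equations for $\bm(z+\delta)^{-1}$ and $\bm(z)^{-1}$, and use the operator convexity of $\mathcal E_i$. This gives
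\[
\bC+\bC^2\preceq(\bI-\bC)^{-1}-\bI\preceq\delta\bm+\mathcal F(\bC).
\]
Taking the inner product with $\bC$ and applying \eqref{eq:stab}, we find $\tr\bC^3\le\delta\tr(\bm\bC)$. Hence $\|\bC\|\le C\sqrt\delta$, and letting $z\downarrow1$ yields
\begin{equation}\label{eq:holder}
\|\bM-\bm(1+\delta)\|\le C\sqrt\delta .
\end{equation}
For fixed $\delta$, the moment expansion of $\bm(1+\delta)$ converges uniformly over all geometries. So $\bM$ is a uniform limit of polynomials in $(\bGam_i,\alpha_i)$, and the uniform continuity of $\bK$ follows.

Finally, the first expression in \eqref{eq:K} equals $(\bG^{-1}+\bI-\bE)^{-1}$, extended by continuity to singular $\bG$. It is nondecreasing in $\bG$ and in $\bE\preceq\bI$, and $\bE$ is nondecreasing in $\bK$. Monotonicity in $\bG$ follows by induction on the iterates. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:sub}}\label{app:sub}

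We write $\approx$ for equality up to $o_P(1)$. A random matrix is called \emph{bounded} if every moment of its norm is $O(1)$. Until the proof of part (b), $\cQ$ is formed with $\hat\bGam_i=\bGam_i$.

\subsection{Bounded quantities}
We have $\bW^T\bW\approx\bI$ and $\bU^T\bU\approx\bI$. The matrices $\bW$, $\bZ$, $\bZ_{\cH,i}$, $\bU$ and $(\bU^T\bU)^{-1}$ are bounded. Let $\bG_\infty$ be the spectral part of $\bG$ carried by its $s$ diverging eigenvalues, and split
\[
\bX=\bX_\infty+\bX_b,\qquad \bX_\infty=\bW\bG_\infty^{1/2}\bU^T .
\]
Then $\bX_b$ is bounded. So is $\bar\bX$, because $\bX_\infty$ has rank $s$ and hence $\|\bar\bX\|\le\|\bX_b\|$. It follows that
\begin{equation}\label{eq:resid}
\bP_\bR^\perp\bF_\cT=(\bar\bX-\bP_\bR^\perp\bZ)\bU(\bU^T\bU)^{-1}
\end{equation}
is bounded. The same is true of
\[
\bV=\bP_\bR^\perp\bW(\bI+\bG)^{\frac12}=\bP_\bR^\perp\bW(\bI+\bG)^{-\frac12}+\bP_\bR^\perp\bF_\cT\bA^{\frac12},
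\]
which satisfies $\bV\bA^{1/2}=\bP_\bR^\perp\bF_\cT$. Since $\bB_i\bJ_i\bB_i\preceq\bB_i$, the matrices $\bG^{1/2}\bB_i$ and $\bF_\cH\bB_i$ are bounded as well.

\subsection{The posterior gradient is almost linear}
The posterior density of $(\bW,\bU_0\bPi_0,\bU_1\bPi_1)$ is proportional to $e^{-p\mathcal L}$, where
\[
2\mathcal L=\|\bW\|_F^2+\|\bX-\bW\bG^{\frac12}\bU^T\|_F^2+\sum_i\Big(\alpha_i\|\bU_i\bPi_i\|_F^2+\|\bY_i-\bF_\cH\bU_i^T\|_F^2\Big).
\]
At the true parameters, the gradients of $\mathcal L$ are
\[
\nabla_\bW=\bW-\bZ\bU\bG^{\frac12},\qquad \nabla_i=(\alpha_i\bU_i-\bZ_i^T\bF_\cT-\bZ_{\cH,i}^T\bF_\cH)\bPi_i .
\]
We combine them into the bounded matrix
\begin{equation}\label{eq:Psi}
\bPsi=\bP_\bR^\perp\nabla_\bW(\bI+\bG)^{-\frac12}+\sum_i\bar\bX_i\nabla_i\bB_i\bA^{\frac12}.
\end{equation}
We claim that, for some $\bS$ with columns in $\cS$,
\begin{equation}\label{eq:lin}
\bPsi\approx(\bI-\cQ)\bV+\bS .
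\end{equation}

Substitute $\bZ=\bX-\bF_\cT\bU^T$. As \eqref{eq:resid} is bounded and $\bU^T\bU\approx\bI$, the first term of \eqref{eq:Psi} is $\approx\bV-\bar\bX\bU\bA^{1/2}$. For the other terms, the same substitution and its analogue for $\bZ_{\cH,i}$ give
\[
\nabla_i\bB_i=\bU_i(\alpha_i\bI+\bG+\bF_\cH^T\bF_\cH)\bB_i+\bU_i\bG^{\frac12}(\bW^T\bW-\bI)\bG^{\frac12}\bB_i-\bX_i^T\bF_\cT\bB_i-\bY_i^T\bF_\cH\bB_i .
\]
Reduce the four terms modulo matrices whose columns lie in the span of $[\mathbf1,\bY_i^T,\bX_i^T\bR]$.
\begin{itemize}
\item The first reduces to $\bU_i$, since the columns of $\bU_i-\bU_i\bPi_i$ are multiples of $\mathbf1$ and $(\alpha_i\bI+\bJ_i)\bB_i=\bPi_i$.
\item The second reduces to $o_P(1)$, since $\bU_i\bG^{1/2}=(\bX_i-\bZ_i)^T\bW(\bW^T\bW)^{-1}$ reduces to the bounded matrix $(\bar\bX_i-\bZ_i)^T\bW(\bW^T\bW)^{-1}$.
\item The third reduces to $-\bar\bX_i^T\bV\bA^{1/2}\bB_i$, and the fourth to zero.
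\end{itemize}
Multiplying by $\bar\bX_i$ on the left and by $\bA^{1/2}$ on the right, and summing over $i$, proves \eqref{eq:lin}.

\subsection{Integration by parts}
For a polynomial vector field $\xi$ on the parameter space, two integrations by parts under the posterior give
\begin{equation}\label{eq:stein}
\EE\big(p\langle\xi,\nabla\mathcal L\rangle-\operatorname{div}\xi\big)^2=\EE\big[p\,\nabla^2\mathcal L[\xi,\xi]+\tr\big((\nabla\xi)^2\big)\big].
\end{equation}
There are no boundary terms, because the posterior has Gaussian tails. The coefficients of $\xi$ may depend on the data. To a $p'\times k$ matrix $\bOm$ we associate the field with components
\[
\xi_\bW=\bP_\bR^\perp\bOm(\bI+\bG)^{-\frac12},\qquad \xi_i=\bar\bX_i^T\bOm\bA^{\frac12}\bB_i .
\]
Then $\langle\xi,\nabla\mathcal L\rangle=\langle\bOm,\bPsi\rangle$. With $\xi_\bU$ denoting the stack of $\xi_0$ and $\xi_1$,
\[
\nabla^2\mathcal L[\xi,\xi]=\|\xi_\bW\|_F^2+\sum_i\alpha_i\|\xi_i\|_F^2+\|\xi_\bW\bG^{\frac12}\bU^T+\bF_\cT\xi_\bU^T\|_F^2+\|\bF_\cH\xi_\bU^T\|_F^2-2\langle\bZ,\xi_\bW\bG^{\frac12}\xi_\bU^T\rangle .
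\]
Here $\xi_\bW\bG^{1/2}=\bP_\bR^\perp\bOm\bA^{1/2}$, and $\bF_\cT$ and $\bF_\cH$ occur only when multiplied by $\bB_i$. The expression is therefore at most a bounded random variable times $\|\bOm\|_F^2$.

First take $\bOm=\cM\bV$, where $\cM$ is a linear operator that is computed from the data and has norm $O(1)$. The field depends only on $\bW$. Its Jacobian is block triangular, and the only nonzero diagonal block is similar to $\bP_\bR^\perp\cM\bP_\bR^\perp$. Hence $\operatorname{div}\xi=\tr\cM+O(1)$ and $\tr((\nabla\xi)^2)=O(p)$. The right side of \eqref{eq:stein} is $O(p)$, so
\begin{equation}\label{eq:id1}
\langle\cM\bV,\bPsi\rangle\approx\frac1p\tr\cM .
\end{equation}

Next take $\bOm$ computed from the data, with $\|\bOm\|_F\le1$. Then \eqref{eq:stein} gives $\EE\langle\bOm,\bPsi\rangle^2=O(1/p)$. Summing over an orthonormal basis of the matrices with columns in $\cS$, and using $\dim\cS=o(p)$, we obtain $\bP_\cS\bPsi\approx0$. By \eqref{eq:lin}, $\bPsi\approx\bP_\cS^\perp(\bI-\cQ)\bV$. Since $\|\cQ\|=O(1)$ with probability tending to one, \eqref{eq:id1} now yields
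\begin{equation}\label{eq:id2}
\langle\cM\bPsi,\bPsi\rangle\approx\frac1p\tr\big[\cM(\bI-\cQ)\big].
\end{equation}

The operator $\cQ$ differs from $\sum_i\bZ_i\bZ_i^T\otimes\bGam_i$ by a term of bounded rank. Normalized traces of its functions are thus given by \eqref{eq:MP}, and they are unaffected by removing a subspace of dimension $o(p)$. In what follows, $\bXi=g(\cQ)\bPsi$, $\bw\in\mathbb R^k$ is a unit vector, and $\rho_\bw=\bw^T\rho\,\bw$.

\subsection{Proof of (a)}
Enlarging $\bP$ only decreases $\bF_\cT^T\bP^\perp\bF_\cT$, so we may assume that its range contains $\bR$. By \eqref{eq:id1} and \eqref{eq:id2},
\[
\|\bP^\perp\bV\bw\|^2\ge2\langle\bP^\perp\bV\bw,\bXi\bw\rangle-\|\bP^\perp\bXi\bw\|^2\approx\int\big[2g(x)-(1-x)g(x)^2\big]d\rho_\bw(x).
\]
On $[0,1]$, the integrand is at least $g(x)\ge(1+\delta-x)^{-1}$. By \eqref{eq:holder}, the integral is at least $\bw^T\bM\bw-C\sqrt\delta$. As $\delta$ is arbitrary and $k$ is fixed, $\bV^T\bP^\perp\bV\succeq\bM-o_P(1)$. Multiplying on both sides by $\bA^{1/2}$ proves (a).

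\subsection{Proof of (b)}
Replacing $\bGam_i$ by $\hat\bGam_i$ changes $\cQ$, and hence $g(\cQ)$, by $o_P(1)$. So \eqref{eq:lin} and \eqref{eq:id2} remain valid. By \eqref{eq:lin},
\[
\bV-\bXi\approx\big[\bI-g(\cQ)(\bI-\cQ)\big]\bV-g(\cQ)\bS .
\]
The function $1-(1-x)g(x)$ vanishes for $x\le1-\delta$. The columns of the right side therefore lie in $\cV$, and $\bP_\cV^\perp\bV\approx\bP_\cV^\perp\bXi$. By \eqref{eq:id2} and \eqref{eq:M},
\begin{equation}\label{eq:Xi}
\|\bXi\bw\|^2\approx\int(1-x)g(x)^2\,d\rho_\bw(x)\le\bw^T\bM\bw .
\end{equation}
Since $\bP_\cV^\perp\bF_\cT=\bP_\cV^\perp\bV\bA^{1/2}$, the first claim follows.

By \eqref{eq:M}, $\tr\rho([1-2\delta,1])\le2\delta\tr\bM$. Thus $\cQ$ has at most $C\delta p$ eigenvalues above $1-\delta$, with probability tending to one. The other generators of $\cV$ contribute $o(p)$ dimensions.

\subsection{Proof of (c)}
The construction commutes with rotations of $\mathbb R^{p'}$. After an independent uniform rotation, the model in (c) can be coupled with \eqref{eq:ref} so that $\bW$ and $\bZ$ change by $o_P(1)$ and all other ingredients coincide. Indeed, the polar factor of the Gaussian matrix $\bW$ is uniformly distributed and is within $o_P(1)$ of $\bW$. The derivation of \eqref{eq:lin} used only boundedness and $\bW^T\bW\approx\bU^T\bU\approx\bI$, so it applies to both models. It remains to show that $\cQ$ and $\bPsi$ change by $o_P(1)$, since \eqref{eq:Xi} and the eigenvalue count then carry over.

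In either model, let $\bP_c$ and $\bP_r$ be the projectors on the column and row spaces of $\bX_\infty$, and let $\bR'$ contain the $s$ leading right singular vectors of $\bX$. The matrices $\bP_\bR^\perp\bX_\infty$ and $\bX_\infty\bP_{\bR'}^\perp$ are bounded, while the nonzero singular values of $\bX_\infty$ diverge. Hence $\bP_\bR\approx\bP_c$ and $\bP_{\bR'}\approx\bP_r$, and
\[
\bar\bX=(\bP_\bR^\perp\bX_\infty)(\bP_r\bP_{\bR'}^\perp)+\bP_\bR^\perp\bX_b\bP_{\bR'}^\perp\approx\bP_c^\perp\bX_b\bP_r^\perp .
\]
Between the two models, $\bP_r$ is unchanged, and $\bP_c$ and $\bX_b$ change by $o_P(1)$. So do $\bP_\bR$, $\bar\bX$ and $\cQ$. The same holds for $\bPsi$, because \eqref{eq:Psi} is a polynomial in $\bP_\bR$, $\bar\bX$, $\bW$, $\bZ$ and their transposes, with bounded coefficients. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:list}}

Put $m=\lceil\sqrt p\rceil$ and $\sigma=1/\log p$. We use the following consequence of Cramer's rule \cite{goreinov}. In a matrix of rank $d$, choose $d$ rows that span the largest volume. Then every row is a combination of these rows with coefficients in $[-1,1]$. In particular, consider the $\ell_\infty$ ball of radius 3 in a $d$-dimensional subspace of $\mathbb R^p$. Placing a grid on the $d$ selected coordinates gives a $\sigma$-net of size $(C/\sigma)^d$, computable in $p^{O(d)}$ operations.

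\emph{Choice of $\cI$.} The list is built for every set of at most $2r$ features. The relevant set $\cI$ is the union of the selected rows of $\bD_0^{-1/2}\bL_0$ and of $\bD_1^{-1/2}\bL_1$. Fix a class $i$, and let $\tilde\bL=\bD_i^{-1/2}\bL_i$. Then
\begin{equation}\label{eq:pivot}
\|\tilde\bL\bw\|_\infty\le\sqrt r\,\|\tilde\bL_\cI\bw\|\qquad\text{for all }\bw\in\mathbb R^r .
\end{equation}
Given $\bx_\cI$, the standard normal factor vector has covariance $\bC=(\bI+\tilde\bL_\cI^T\tilde\bL_\cI)^{-1}$. Its conditional mean $\hat\bu$ is an affine function of $\bx_\cI$ with law $\cN(\mathbf0,\bI-\bC)$. For $j\notin\cI$, we can write $x_j=(\bmu_i+\bL_i\hat\bu)_j+\zeta_j$, where $\zeta_j$ is independent of $\bx_\cI$ and has variance
\begin{equation}\label{eq:sj}
s_j^2=d_{ij}+\|(\bL_i\bC^{\frac12})_{j\cdot}\|^2\le(1+r)d_{ij}.
\end{equation}
The inequality follows from \eqref{eq:pivot}.

\emph{Regression.} In class $i$, regress every $x_j$, $j\notin\cI$, on $(1,\bx_\cI)$. Let $\hat s_j^2$ be the residual variance, and let $\mathcal Y_i$ be the span of the $|\cI|+1$ coefficient vectors, indexed by $j$. With probability $1-o(1)$, we have $\hat s_j^2/s_j^2=1+O(\sigma)$ for all $j$. We claim that, also with probability $1-o(1)$, for every unit vector $(w_0,\bw)\in\mathbb R^{1+r}$ there is $\mathbf y\in\mathcal Y_i$ with
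\begin{equation}\label{eq:approx}
|y_j-(w_0\bmu_i+\bL_i\bw)_j|\le C\sigma\sqrt{d_{ij}}\qquad\text{for all }j\notin\cI .
\end{equation}

Split $\bw=\bw'+\bw''$, where $\bw'$ is the projection on the eigenspaces of $\bI-\bC$ with eigenvalue at least $\sigma^2$. On the other eigenspaces, $\tilde\bL_\cI^T\tilde\bL_\cI\preceq2\sigma^2\bI$. So $\|\tilde\bL\bw''\|_\infty\le C\sigma$ by \eqref{eq:pivot}, and $\bw''$ can be ignored.

Write $\hat\bu=(\bI-\bC)^{1/2}\bu^\circ$, with $\bu^\circ$ standard normal on the range of $\bI-\bC$. The empirical second moment matrix of $(1,\bu^\circ)$ tends to the identity. Hence there are weights $b_1,\dots,b_m$, given by an affine function of $\bx_\cI$, such that
\[
\frac1m\sum_lb_l=w_0,\qquad \frac1m\sum_lb_l\hat\bu_l=\bw',\qquad \frac1m\sum_lb_l^2\le\frac C{\sigma^2}.
\]
The weights are orthogonal to the regression residuals, so the vector with entries $y_j=m^{-1}\sum_lb_lx_{lj}$ belongs to $\mathcal Y_i$. It differs from $(w_0\bmu_i+\bL_i\bw')_j$ by $m^{-1}\sum_lb_l\zeta_{lj}$. With probability $1-o(1)$, for all $j$, the projection of $(\zeta_{lj})_l$ on the span of the regressors has norm at most $Cs_j\sqrt{\log p}$. The difference is then at most $Cs_j\sqrt{\log p}/(\sigma\sqrt m)=o(\sigma s_j)$. This proves \eqref{eq:approx}.

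\emph{The list.} Let $\hat\bS=\diag(\hat s_j)$. By \eqref{eq:sj} and \eqref{eq:approx}, each of the $r$ columns of $\hat\bS^{-1}\bL_i\bC^{1/2}$ has $\ell_\infty$ norm at most 2 and lies within $C\sigma$ of $\hat\bS^{-1}\mathcal Y_i$. For each $r$-tuple $\mathbf y^1,\dots,\mathbf y^r$ from the net of this subspace, set
\[
\hat d_{ij}=\hat s_j^2\Big(1-\sum_{l=1}^r(y^l_j)^2\Big),
\]
and discard the tuples that give a nonpositive value. By \eqref{eq:sj}, one tuple gives $\hat d_{ij}/d_{ij}=1+O(\sigma)$ for all $j\notin\cI$. Doing this in both classes gives $\bD$ up to a factor $1+O(\sigma)$, and each $\nu_j$ up to $O(\sigma)$.

In the same way, each column of $\bF(\bI+\bF^T\bF)^{-1/2}$ has $\ell_\infty$ norm at most one. By \eqref{eq:approx} and $\bD_i\preceq C\bD$, it lies within $C\sigma$ of $\hat\bD^{-1/2}(\mathcal Y_0+\mathcal Y_1)$. Enumerating the $k$-tuples from the net of this subspace gives one choice of $\hat\ell$ that is accurate to $O(\sigma)$. The list has at most $p^{2r}(\log p)^C$ entries, and none of the probabilities above depends on $\theta$. \hfill$\blacksquare$

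\section{Proof of Theorem \ref{th:main}}

To prove uniformity, it suffices to consider an arbitrary sequence $\theta=\theta_p$, and we may pass to subsequences. We thus assume that $\gamma$ and the eigenvalues of the Gram matrices involved converge in $[0,\infty]$.

\subsection{Two elementary facts}
\emph{Continuity of $\beta$.} An observation $\bC\ba+\cN(\mathbf0,\bI)$ is equivalent to the second component of \eqref{eq:reduced} with $\bN=\bC^T\bC$. We call $\bN$ its precision. Precisions of independent observations add, so $\beta$ is nonincreasing in both arguments. Moreover,
\begin{equation}\label{eq:beta}
\bN'\preceq(1+u)\bN+u\bI\ \text{ and }\ \Delta'\le\Delta+u\quad\Longrightarrow\quad \beta(\bN',\Delta')\ge\beta(\bN,\Delta)-C\sqrt u .
\end{equation}
Indeed, an extra observation of precision $u\bI$ is within $C\sqrt u$ of pure noise in TV. Rescaling the $k$-dimensional noise by $(1+u)^{-1/2}$, or shifting the last coordinate by $u$, costs $O(u)$ in TV.

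\emph{Large heads.} Suppose that $\lceil\log p\rceil$ features have $\ell_j\ge\eta/4$. We claim that the Bayes error based on these features alone tends to zero. Since $\sum_j\ff_j^T(\bI+\bF^T\bF)^{-1}\ff_j\le k$, the sum of $\nu_j^2$ over them tends to infinity. Restrict to these features and standardize by $\bD$. Put $\bC=\bP_\bF^\perp\diag(\bnu)\bP_\bF^\perp$. As $|\nu_j|\le C$, we have $\|\bC\|_F\to\infty$. The means of the quadratic form with matrix $\bC$ in the two classes differ by $\|\bC\|_F^2$, and its variances are $O(\|\bC\|_F^2)$. Chebyshev's inequality proves the claim.

\subsection{Proof of (i)}
If $|\cH|>\log p$ or $\gamma\to\infty$, then $\epsilon^\star\to0$ and there is nothing to prove. Assume otherwise.

\emph{Step 1: the prior.} Keep $\bD$ and the head. Draw the tail of $\bF$ as $\bF_\cT=\bW\bG^{1/2}$, with $\bW$ as in \eqref{eq:ref}. Independently, draw $\omega_j\sim\cN(0,\gamma^2/p)$ for $j\in\cT$, and let $\nu_j$ be $\omega_j$ clipped to $[-p^{-1/3},p^{-1/3}]$. In this subsection, $\bnu$ denotes this random tail vector. With probability $1-o(1)$, we have $\bnu=\bom$ and the resulting $\theta'$ belongs to $\cU(\theta)$. It therefore suffices to bound the average error from below.

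\emph{Step 2: what the data can locate.} Let $\bP$ and $\bP'$ be projectors on $\mathbb R^\cT$ of rank $O(\log p)$, computed from the training set and the test observation. We claim that for some $u_p\to0$, with probability $1-o(1)$,
\begin{equation}\label{eq:locate}
\bF_\cT^T\bP\bF_\cT\preceq\bN^+:=(1+u_p)(\bG-\bK)+u_p\bI,\qquad \|\bP'\bnu\|\le\sqrt2(\Delta+u_p).
\end{equation}
Given its class, the test observation counts as one more training observation.

For the first bound, condition on $\bnu$. The standardized tail noise has covariance at least $(1-p^{-1/3})\bI$ in both classes. The data can thus be generated from a rescaled model \eqref{eq:ref} by adding independent noise. The rescaling and the extra observation change $\bA$ and $\bB_i$ by $o(1)$. Propositions \ref{prop:K} and \ref{prop:sub}(a) then give $\bF_\cT^T\bP^\perp\bF_\cT\succeq\bK-o_P(1)$. The bound follows, since $\bF_\cT^T\bF_\cT\preceq(1+o_P(1))\bG$ and $\bK$ is bounded.

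For the second bound, condition on $\bW$, on all latent vectors and on all observations. The $\omega_j$ are then independent, each being informed only by the noise in feature $j$. The Fisher information about $\omega_j$ is at most
\[
(1+o(1))\,\frac{n_0\kappa_0^2+n_1\kappa_1^2}2=(1+o(1))\,\frac p{2(c_0+c_1)} .
\]
The van Trees inequality \cite{gill} bounds the mean squared error of $\omega_j$ from below by the inverse of the sum of this quantity and $p/\gamma^2$. Hence the posterior mean $\hat\bom$ satisfies
\[
\EE\|\hat\bom\|^2\le\frac{\gamma^4}{\gamma^2+2(c_0+c_1)}+o(1)=2\Delta^2+o(1).
\]
The $\hat\omega_j$ are independent with fourth moments $O(p^{-2})$, so $\|\hat\bom\|^2$ concentrates around its mean. By conditional independence, $\EE\|\bP'(\bom-\hat\bom)\|^2\le O(\log p)\,\EE\max_j\omega_j^2\to0$. This proves \eqref{eq:locate}.

\emph{Step 3: the rest of the test observation is noise.} Let $\bR$ contain the $k$ leading left singular vectors of the standardized tail training matrix. As in \eqref{eq:resid}, $\|\bP_\bR^\perp\bF_\cT\|=O_P(1)$. Let $\tilde\bx$ be the standardized tail of the test observation. At a cost $o(1)$ in TV, replace its noise covariance by $\bI+\kappa_i\bP_\bR^\perp\diag(\bnu)\bP_\bR^\perp$.

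Let $\mathcal G$ be generated by the training set and $\bh=(\bx_\cH,\bR^T\tilde\bx)$. Given $(\mathcal G,i)$, the vector $\bP_\bR^\perp\tilde\bx$ follows a mixture, over $(\bb,\bnu)$, of the laws
\[
\phi_{\bb,\bnu}=\cN\big(\bb,\ \bI+\kappa_i\bP_\bR^\perp\diag(\bnu)\bP_\bR^\perp\big)\quad\text{on the range of }\bP_\bR^\perp,\qquad \bb=\bP_\bR^\perp\bF_\cT\ba .
\]
Fix a large constant $C_0$, and let $\Omega$ be the event that $\|\bb\|\le C_0$ and $\|\bnu\|\le C_0$. Let $\bP$ project on the span of $\bR$ and of the eigenvectors of $\sum_{i=0}^1\EE[\bb\bb^T1_\Omega\mid\mathcal G,i]$ with eigenvalue at least $1/\log p$. Define $\bP'$ in the same way from $\bnu$, without $\bR$. Both projectors are $\mathcal G$-measurable and have rank $O(\log p)$. The diagonal entries of $\bP'$ are at most $2p^{-2/3}\log p$, so $\|\bP'\bnu\|_\infty\le p^{-1/7}$ for large $p$.

For two independent draws given $(\mathcal G,i)$, both restricted to $\Omega$, the quantities $\langle\bP^\perp\bb,\bb'\rangle$ and $\langle\bP'^\perp\bnu,\bnu'\rangle$ have second moments at most $C_0^2/\log p$. A Gaussian integral gives
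\[
\int\frac{\phi_{\bb,\bnu}\,\phi_{\bb',\bnu'}}{\phi_{\mathbf0,\mathbf0}}=\exp\Big(\langle\bb,\bb'\rangle+\frac{\kappa_i^2}2\langle\bnu,\bnu'\rangle+o(1)\Big),
\]
uniformly over vectors of norm at most $C_0$ with $\|\bnu\|_\infty,\|\bnu'\|_\infty\le p^{-1/7}$. Expanding the square, we conclude that
\[
\int\frac{\big(\EE[(\phi_{\bb,\bnu}-\phi_{\bP\bb,\bP'\bnu})1_\Omega\mid\mathcal G,i]\big)^2}{\phi_{\mathbf0,\mathbf0}}\to0 .
\]
By the Cauchy--Schwarz inequality, replacing $(\bb,\bnu)$ by $(\bP\bb,\bP'\bnu)$ in $\bP_\bR^\perp\tilde\bx$ changes the error of any classifier by at most $\mathbb P(\Omega^c)+o(1)$. At a further cost $o(1)$, we replace the noise covariance by $\bI+\kappa_i\bC$, where $\bC=\bP^\perp\diag(\bP'\bnu)\bP^\perp$.

\emph{Step 4: conclusion.} Now reveal $\theta'$ to the classifier. It sees four pieces:
\begin{itemize}
\item the head $\bx_\cH$;
\item an observation of $\ba$ with precision $\bN_1=\bF_\cT^T\bP_\bR\bF_\cT$;
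\item a further observation of $\ba$ with precision $\bF_\cT^T\bP\bF_\cT-\bN_1$, which is determined by the first two pieces;
\item a centered Gaussian vector with covariance $\bI+\kappa_i\bC$, independent of the rest given $(\theta',\mathcal G,i)$.
\end{itemize}
Discard the last two pieces when \eqref{eq:locate} fails, an event determined by $(\theta',\mathcal G)$ and of probability $o(1)$. Otherwise, the third piece can be simulated from an observation of precision $\bN^+-\bN_1$, which does not depend on $\bh$. For the fourth piece, $\|\bC\|\to0$ and $\kappa_1-\kappa_0=1$. By the central limit theorem, its log-likelihood ratio has asymptotically the law $\cN(\pm\|\bC\|_F^2/4,\|\bC\|_F^2/2)$ in the two classes. Its Bayes error for any class weights is therefore, up to a uniform $o(1)$, that of a Gaussian shift of size $\|\bC\|_F/\sqrt2\le\Delta+u_p$.

The error is thus at least $\beta(\bN^+,\Delta+u_p)-\mathbb P(\Omega^c)-o(1)$. Apply \eqref{eq:beta} and let $C_0\to\infty$.

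\subsection{Proof of (ii)}
There are $p^{O(r)}$ candidates, each computed in polynomial time. By Hoeffding's inequality, Step 7 selects one whose error is within $o_P(1)$ of the best. So it suffices to exhibit a good candidate.

Let the true parameter be $\theta'\in\cU(\theta)$. Then $\ell_j'\le\eta$ on $\cT$ and $\ell_j'\ge\eta/2$ on $\cH$. By Proposition \ref{prop:K} and \eqref{eq:beta}, evaluating \eqref{eq:star} at $\theta'$ with the same set $\cH$ changes it by $o(1)$. We may therefore drop the primes.

Condition on the first subsample, and take the accurate entry given by Proposition \ref{prop:list}. A Gaussian law in dimension $O(\log p)$ is estimated from $\lceil\sqrt p\rceil$ observations with TV error $o_P(1)$. This holds uniformly in its parameters, by affine equivariance. The excess error of a plug-in Bayes rule is at most twice the sum of the TV errors of the two fitted laws. If $|\cH^+|>\log p$, the fact on large heads therefore shows that the candidate of Step 2 has error $o_P(1)$.

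Otherwise, take $\hat\cH=\cH\cup\cI$, and fix $t$ and $\delta$ with $\delta\ll t$. Then
\[
\tilde\bx=\tilde\bF\ba+\bLam_i^{\frac12}\bz,\qquad \bLam_i=\hat\bD^{-1}\bD_i\text{ on }\cT\setminus\cI,\qquad \|\bLam_i-\bI\|\to0 .
\]
In the semidefinite order, $\tilde\bF^T\tilde\bF$ is within a factor $1+o(1)$ of $\sum_{j\in\cT\setminus\cI}\ff_j\ff_j^T\preceq\bG$.

\emph{The subspace $\cV$.} The data of Step 3 follow the model of Proposition \ref{prop:sub}(c). Its geometry arises from \eqref{eq:geom} by three changes. Moving $\cI$ to the head decreases $\bG$ and changes $\bJ_i$ by a factor $1+o(1)$. Standardizing by $\hat\bD$ changes $\bA$ and $\bB_i$ by $o(1)$. Reducing the sample sizes changes $\bA$, $\bB_i$ and $c_i$ by $O(t)$. Take the corresponding value of $s$ and the nearest matrices $\hat\bGam_i$ in the net. Propositions \ref{prop:K} and \ref{prop:sub} give
\[
\tilde\bF^T\bP_\cV^\perp\tilde\bF\preceq\bK+o_t(1)\bI+o_P(1),\qquad \dim\cV\le C\delta p,
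\]
the latter with probability tending to one. Here $o_t(1)\to0$ as $t\to0$.

\emph{Reduction to $k$ dimensions.} The data of Step 4 are independent of $\cV$. After division by $\sqrt p$, they equal $\bX'=\bP_\cV(\tilde\bF\bU'^T+\bZ')$, where $\bU'^T\bU'=t\bI+o_P(1)$. Split $\bX'\bX'^T$ along the column space of $\bU'$ and its complement. The standard bounds on the singular values of a Gaussian matrix give, with probability tending to one,
\[
\bX'\bX'^T=\bF_1\bF_1^T+\frac{tn}p\bP_\cV+\bE_1,\qquad
\|\bF_1-\bP_\cV\tilde\bF(\bU'^T\bU')^{\frac12}\|\le C\sqrt\delta,\qquad \|\bE_1\|\le C\sqrt{t\delta}.
\]
Since $\bF_1$ has $k$ columns, the $(k+1)$-th eigenvalue of $\bF_1\bF_1^T+\bE_1$ is at most $\|\bE_1\|$. Hence $\|(\bP_\cV-\bP_\bO)\bF_1\|^2\le2\|\bE_1\|$, and so $\|(\bP_\cV-\bP_\bO)\tilde\bF\|^2\le C\sqrt{\delta/t}$.

The features $(\bx_{\cI\cap\cT},\bO^T\tilde\bx)$ have bounded dimension, and after standardization their noise covariance is $\bI+o(1)$ in both classes. Up to $o(1)$ in TV, they form an observation of $\ba$ with precision
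\begin{equation}\label{eq:prec}
\sum_{j\in\cI\cap\cT}\ff_j\ff_j^T+\tilde\bF^T\bP_\bO\tilde\bF\succeq(1-o(1))(\bG-\bK)-\big(o_t(1)+C\sqrt{\delta/t}+o_P(1)\big)\bI .
\end{equation}

\emph{The variance differences.} Let $\diag(\tilde\bnu)=\bLam_1-\bLam_0$, so that $\|\tilde\bnu\|^2=(1+o(1))\gamma^2+o(1)$. Let $\bnu^\circ$ be the difference between the class averages of $(\bLam_i^{1/2}\bz)_j^2$ over the observations of Step 3. Its coordinates are independent, with means $\tilde\nu_j$ and variances $(2+o(1))(c_0+c_1)/((1-t)p)$. With probability tending to one, they all lie in $[-2\sqrt\eta,2\sqrt\eta]$.

The matrix $\bar\bX_i\bar\bX_i^T$ differs from its noise-only counterpart by a matrix of bounded rank and of norm $O_P(1)$. The diagonal of this difference therefore has $\ell_1$ norm $O_P(1)$. After clipping, $\|\hat\bnu-\bnu^\circ\|^2\le4\sqrt\eta\,O_P(1)=o_P(1)$. If $\gamma$ is bounded, it follows that
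\begin{equation}\label{eq:sep}
\frac{\langle\hat\bnu,\tilde\bnu\rangle}{\sqrt2\,\|\hat\bnu\|}=\frac{\gamma^2}{\sqrt{2\gamma^2+4(c_0+c_1)/(1-t)}}+o_P(1).
\end{equation}
If $\gamma\to\infty$, the left side tends to infinity. In both cases, $\|\hat\bnu\|$ is bounded away from zero.

\emph{The statistic $q$.} Fix the training data. For a test observation of class $i$, condition on $\ba$, $\bx_{\hat\cH}$ and $\bO^T\tilde\bx$. This fixes at most $k$ linear forms of the tail noise. Also, $\bP_\bR$ has rank at most $k$, and $\|\bP_\bR^\perp\tilde\bF\|=O_P(1)$ by \eqref{eq:resid}. Hence $q$ is a quadratic function of the remaining Gaussian variables, with mean $\tr(\diag(\hat\bnu)\bLam_i)+O_P(\sqrt\eta)$, variance $(2+o_P(1))\|\hat\bnu\|^2$, and Hessian of norm $O(\sqrt\eta)$.

The second-order Poincar\'e inequality \cite{chatterjee} bounds the TV distance between such a function and the normal law with the same mean and variance by
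\[
2\sqrt5\,(\EE\|\nabla q\|^4)^{1/4}(\EE\|\nabla^2q\|^4)^{1/4}/\operatorname{var}q,
\]
which tends to zero. Thus, up to $o_P(1)$ in TV, $q$ is independent of the linear features within each class, and it is a Gaussian shift whose size is the left side of \eqref{eq:sep}. Its standardized fourth moment is bounded, so Step 6 estimates its means and its variance consistently on the scale $\|\hat\bnu\|$.

\emph{Conclusion.} The laws fitted in Step 6 are within $o_P(1)$ in TV of the true laws of the features. If $\gamma\to\infty$, the error of the candidate tends to zero. Otherwise, by \eqref{eq:prec}, \eqref{eq:sep} and \eqref{eq:beta}, it is at most
\[
\epsilon^\star(\theta)+o_t(1)+C(\delta/t)^{1/4}+o_P(1).
\]
Every fixed pair of reciprocals of integers $(t,\delta)$ with $t,\delta\le1/2$ is eventually among the candidates. Letting $p\to\infty$, then $\delta\to0$, and then $t\to0$ completes the proof. \hfill$\blacksquare$

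\end{document}
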